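# Optimal value bounds for interval nonlinear programs with fixed constraint types: a complexity classification

Claude

*Autonomous unpublished manuscript*

**Abstract** We study programs composed of arbitrary linear constraints with exact data and of nonlinear constraints drawn from finitely many fixed types. A type is a continuous, possibly nonconvex, system of inequalities on a box. Its parameters vary in fixed intervals, independently in each constraint. The largest optimal value lies between the values of two non-interval problems, a Lagrangian dual problem and the robust counterpart. We prove that these two problems determine the complexity of the class. For every sufficiently small fixed feasibility tolerance, testing whether the largest optimal value is at most a given number is polynomial if both problems are always exact, NP-complete if only the robust counterpart is, coNP-complete if only the dual problem is, and $\Pi_2^p$-complete otherwise. The proof rests on a characterization of exactness of the dual problem by Minkowski averages. We apply the result to quadratic programs and to programs with interval exponents.

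**Keywords** Interval systems · Nonlinear programming · Optimal value range · Duality gap · Robust counterpart · Polynomial hierarchy

**Mathematics Subject Classification** 90C30 · 90C31 · 90C60 · 52A20

## 1 Introduction

If the data of a mathematical program are known only to lie in intervals, its optimal value is known only to lie in a range. The lower end of this range is a minimum of minima, and hence an ordinary optimization problem. The upper end is a maximum of minima. The basic question is whether it, too, can be obtained from a problem with a single level and no interval data.

Two ways of doing so are known. Hladík (2011) replaced the inner problem by its dual. This leads to one maximization problem, which under his assumptions is exact when no realization has a duality gap. The other way is the robust counterpart, a minimization over the points feasible for all realizations. It is exact, for instance, when one realization has the smallest feasible set.

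Exactness results for linear and other structured problems were given by Rohn and Kreslová (1994), Ben-Tal et al. (2004), Beck and Ben-Tal (2009), Marandi and den Hertog (2018), and Wei and Zhang (2024). Hladík (2017, 2024) treated convex quadratic and geometric programs. On the negative side, interval linear equations make the upper bound NP-hard; see Rohn's chapters in Fiedler et al. (2006). Completeness at higher levels of the polynomial hierarchy is known for linear discrepancy (Manurangsi 2021), for robust integer linear problems (Poss et al. 2026), and for robust versions of many discrete problems (Grüne et al. 2026). The closest classification over arbitrary constraint sets concerns programs without uncertainty. Bodirsky et al. (2012) showed that a finite semilinear extension of linear programming is tractable if it is essentially convex and NP-hard otherwise. They also proved hardness for semialgebraic sets with rational witnesses against essential convexity.

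In this paper, we show that no third way succeeds where these two fail, unless the polynomial hierarchy collapses. We fix finitely many types of interval constraints on bounded domains, assuming only continuity. Programs may use any number of them, with independent parameters, together with arbitrary exact linear constraints. If the dual problem fails on one such program and the robust counterpart fails on one, then the upper bound is $\Pi_2^p$-complete for the class. The remaining cases are polynomial, NP-complete or coNP-complete (Theorem 4).

Membership in these complexity classes is proved for a fixed feasibility tolerance, and hardness holds even with a small tolerance. The polynomial and NP-complete cases are recognized by explicit conditions on the types. The criterion separating the other two cases involves all Cartesian powers of a type, and we do not know whether it is decidable.

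We use the following notation. Intervals and interval vectors are written in bold, as in $\boldsymbol a=[\underline a,\overline a]$. The norm $\|\cdot\|$ and the distance $\operatorname{dist}$ are Euclidean. Sums of sets are Minkowski sums. For a nonempty compact $L\subset\mathbb R^d$ we put

$$\sigma_L(y)=\max_{z\in L}y^{\mathrm T}z,\qquad L^\varepsilon=L+[-\varepsilon,\varepsilon]^d .$$

A *transversal* of a family of sets is a compact convex set that meets each of them. We often use the fact that a compact convex set disjoint from a compact set can be enlarged to a rational polytope that is still disjoint from it.

Three known theorems will be needed.

**Theorem 1** (Sion 1958) *Let $X$ and $Y$ be nonempty convex sets in Euclidean spaces, with $X$ compact. If $\varphi(x,y)$ is continuous, quasiconvex in $x$ and quasiconcave in $y$, then*

$$\min_{x\in X}\sup_{y\in Y}\varphi(x,y)=\sup_{y\in Y}\min_{x\in X}\varphi(x,y).$$

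**Theorem 2** (Stockmeyer 1976; Wrathall 1976) *Deciding the truth of $\forall a\,\exists b\ \Phi(a,b)$, where $a,b$ are Boolean vectors and $\Phi$ is a 3-CNF formula, is $\Pi_2^p$-complete.*

**Theorem 3** (Arora et al. 1998) *For some rational $\gamma\in(0,\frac12)$, it is NP-hard to distinguish satisfiable 3-CNF formulae from those in which every assignment satisfies at most a fraction $1-\gamma$ of the clauses.*

## 2 General approach

### 2.1 Main result

A *constraint type* consists of interval vectors $\boldsymbol z\subset\mathbb R^d$ and $\boldsymbol p$, and a continuous vector function $F$ on $\boldsymbol z\times\boldsymbol p$. It defines the sets

$$K_p=\{z\in\boldsymbol z\mid F(z,p)\le0\},\qquad p\in\boldsymbol p .$$

We assume that they are nonempty, since otherwise every program using the type has an infeasible realization. An *interval program* over the type is the family

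$$f(p)=\min\ c^{\mathrm T}x\quad\text{subject to}\quad Ax\le b,\qquad E_ix\in K_{p_i},\quad i=1,\dots,m,\tag{1}$$

where $p_1,\dots,p_m\in\boldsymbol p$ vary independently. The input consists of the rational data $A,b,c,E_1,\dots,E_m$, and $Ax\le b$ includes bounds on all variables. An infeasible problem has value $+\infty$. The optimal value bounds are

$$\underline f=\inf_p f(p),\qquad \overline f=\sup_p f(p).$$

As $F$ is a vector function, a type may contain equations, or several inequalities sharing parameters. Nonlinear terms of the objective are expressed by their epigraphs.

Let $\mathcal K$ be the closure of $\{K_p\mid p\in\boldsymbol p\}$ in the Hausdorff metric. It is a compact family of nonempty compact sets, called *members*. Let $\mathcal K^m$ consist of the products $L=L_1\times\dots\times L_m$ of members, and write $Ex=(E_1x,\dots,E_mx)$. From now on, we admit $Ex\in L$ as a realization for every $L\in\mathcal K^m$. This does not change $\overline f$, because a limit of feasible points is feasible for the limit sets. Define

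$$K=\bigcap_{p\in\boldsymbol p}K_p=\bigcap_{L\in\mathcal K}L,\qquad s(y)=\min_{L\in\mathcal K}\sigma_L(y).$$

The first non-interval problem is the robust counterpart

$$f^P=\min\ c^{\mathrm T}x\quad\text{subject to}\quad Ax\le b,\qquad E_ix\in K,\quad i=1,\dots,m.\tag{2}$$

For the second one, consider the Lagrangian dual of a realization,

$$g(L)=\sup\ -b^{\mathrm T}v-\sum_i\sigma_{L_i}(y_i)\quad\text{subject to}\quad A^{\mathrm T}v+\sum_iE_i^{\mathrm T}y_i+c=0,\quad v\ge0 .$$

Linear programming duality and Theorem 1 give

$$\begin{aligned}g(L)&=\sup_y\ \min\{c^{\mathrm T}x+y^{\mathrm T}(Ex-z)\mid Ax\le b,\ z\in\operatorname{conv}L\}\\&=\min\{c^{\mathrm T}x\mid Ax\le b,\ Ex\in\operatorname{conv}L\}.\end{aligned}\tag{3}$$

The supremum of $g(L)$ over all realizations is

$$f^D=\sup\ -b^{\mathrm T}v-\sum_i s(y_i)\quad\text{subject to}\quad A^{\mathrm T}v+\sum_iE_i^{\mathrm T}y_i+c=0,\quad v\ge0 .\tag{4}$$

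This is the problem in formula (8) of Hladík (2011) for our choice of the dual. We always have

$$f^D\le\overline f\le f^P .$$

We call the type *dual exact* if $f^D=\overline f$ for every program over it, and *primal exact* if $\overline f=f^P$ for every program over it.

A finite set of types can be treated as one type, their Cartesian product. Indeed, a constraint of one of the types becomes a constraint of the product type when it is padded with new variables. This preserves all the values under consideration, except possibly $f^P$ when some type has $K=\emptyset$. In that case neither the set of types nor the product is primal exact.

Let $\overline f_\varepsilon\le\overline f$ be the upper bound obtained when each member $L$ is relaxed to $L^\varepsilon$. We study the following problem.

> $\mathrm{UB}_\varepsilon$: Given a program (1) and a rational $\tau$, answer "yes" if $\overline f\le\tau$, and "no" if $\overline f_\varepsilon>\tau$.

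On other inputs either answer is allowed. Hardness refers to polynomial many-one reductions that produce only inputs of the two kinds above. It therefore applies also to the exact test $\overline f\le\tau$.

**Theorem 4** *For every constraint type and every sufficiently small fixed $\varepsilon>0$, the problem $\mathrm{UB}_\varepsilon$ is*

1. *solvable in polynomial time if the type is both primal exact and dual exact;*
2. *NP-complete if it is primal exact but not dual exact;*
3. *coNP-complete if it is dual exact but not primal exact;*
4. *$\Pi_2^p$-complete if it is neither.*

*Membership in the stated class holds for every fixed $\varepsilon>0$.*

In the fourth case, neither answer has polynomially checkable certificates, unless the polynomial hierarchy collapses. This excludes any reformulation as one minimization or one maximization whose solutions would serve as such certificates.

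The proof occupies Sects. 2.2–2.4. The main obstacle is that nonconvex members need not give the minimizer a usable discrete choice. Such a choice must be available in *every* realization, and Example 15 contains a dual exact type all of whose members are nonconvex. We have to extract the choice from nothing more than one program with $f^D<\overline f$.

### 2.2 Dual exactness

**Lemma 5** *A type is dual exact iff, for every $m$, each compact convex set that meets $\operatorname{conv}L$ for all $L\in\mathcal K^m$ is a transversal of $\mathcal K^m$.*

*Proof* Assume the condition, and let $f^D<\infty$. By (3), the set $\{Ex\mid Ax\le b,\ c^{\mathrm T}x\le f^D\}$ meets every $\operatorname{conv}L$. Hence it meets every $L$, and $\overline f\le f^D$.

Conversely, let a compact convex set $Q$ meet every $\operatorname{conv}L$ and miss some $L$. We may enlarge $Q$ to a rational polytope. The program with constraints $x\in Q$, $x\in L$ and zero objective has $f^D=0$ and $\overline f=\infty$. □

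In particular, a type with convex members is dual exact. Applying the lemma to one-point sets, we also see that $K$ is convex (possibly empty) for every dual exact type.

**Theorem 6** *A type is dual exact iff, for every $m$ and any two transversals $T_0,T_1$ of $\mathcal K^m$, the average $\frac12(T_0+T_1)$ is a transversal of $\mathcal K^m$.*

Steps 2 and 3 below follow the pattern of the classical proofs that Chebyshev sets are convex (the Bunt–Motzkin theorem; see Vlasov 1973). Uniqueness of nearest points is replaced by the inequality of Step 1.

*Proof* If $T_0$ and $T_1$ meet $L$, their average meets $\operatorname{conv}L$. So the condition is necessary by Lemma 5.

Assume now that it holds. Repeated averaging shows that convex combinations of transversals with dyadic weights are transversals. By compactness, the same is true for arbitrary weights.

Let $n=dm$, and let a compact convex $Q\subset\mathbb R^n$ meet $\operatorname{conv}L$ for all $L\in\mathcal K^m$. Put

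$$\mathcal L=\{L-Q\mid L\in\mathcal K^m\},\qquad V(w)=\sup_{\Lambda\in\mathcal L}\operatorname{dist}(w,\Lambda).$$

The sets $\Lambda\in\mathcal L$ are compact and uniformly bounded, and $0\in\operatorname{conv}\Lambda$. The function $V$ is finite and 1-Lipschitz. By Lemma 5, it suffices to prove $V(0)=0$.

A compact convex set $T$ is a transversal of $\mathcal L^N$ iff $T+Q^N$ is a transversal of $\mathcal K^{mN}$, where $Q^N$ is the Cartesian power. As $Q^N$ is convex, convex combinations of transversals of $\mathcal L^N$ are again transversals.

1\. (Averaging inequality) We claim that for any points $w_0,\dots,w_{k-1}\in\mathbb R^n$ with arithmetic mean $\bar w$,

$$V(\bar w)\le r:=\sup_{\Lambda\in\mathcal L}\ \frac1k\sum_{j=0}^{k-1}\operatorname{dist}(w_j,\Lambda).\tag{5}$$

Read the indices modulo $k$ and fix $N\ge1$. For $\omega\in\mathbb Z_k^N$ and $j\in\mathbb Z_k$, define

$$W(\omega,j)=(w_{\omega_1+j},\dots,w_{\omega_N+j}),\qquad B=\Big\{(h_1,\dots,h_N)\in(\mathbb R^n)^N\ \Big|\ \sum_i\|h_i\|\le Nr\Big\},$$

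$$T_\omega=\operatorname{conv}\{W(\omega,j)\mid j\in\mathbb Z_k\}+B .$$

For any $\Lambda_1,\dots,\Lambda_N\in\mathcal L$ we have

$$\frac1k\sum_j\sum_i\operatorname{dist}(w_{\omega_i+j},\Lambda_i)=\sum_i\frac1k\sum_j\operatorname{dist}(w_j,\Lambda_i)\le Nr .$$

So $W(\omega,j)+B$ meets $\Lambda_1\times\dots\times\Lambda_N$ for some $j$. Thus each $T_\omega$ is a transversal of $\mathcal L^N$, and so is $T=k^{-N}\sum_\omega T_\omega$.

Fix $\Lambda\in\mathcal L$, and take $(z_1,\dots,z_N)\in T$ with all $z_i\in\Lambda$. Choose unit vectors $y_i$ with $y_i^{\mathrm T}(z_i-\bar w)=\|z_i-\bar w\|$. Let $\omega$ be uniformly distributed on $\mathbb Z_k^N$, and put

$$\xi_j=\sum_iy_i^{\mathrm T}(w_{\omega_i+j}-\bar w).$$

The support function of $T$ is the mean of the support functions of the sets $T_\omega$, and $\sigma_B(y)=Nr$. Therefore

$$N\operatorname{dist}(\bar w,\Lambda)\le\sum_iy_i^{\mathrm T}(z_i-\bar w)\le Nr+\mathbb E\max_j\xi_j .$$

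The vectors $y_i$ do not depend on $\omega$. Hence each $\xi_j$ is a sum of $N$ independent terms with mean zero, bounded in absolute value by $R=\max_j\|w_j-\bar w\|$. It follows that

$$\mathbb E\max_j\xi_j\le\Big(\sum_j\mathbb E\,\xi_j^2\Big)^{1/2}\le R\sqrt{kN}.$$

Dividing by $N$ and letting $N\to\infty$ gives $\operatorname{dist}(\bar w,\Lambda)\le r$, which proves (5). The case $k=2$ shows that the continuous function $V$ is convex.

2\. (Length of the gradient) Let $V$ be differentiable at $w$, with $\rho=V(w)>0$ and $y=\nabla V(w)$. We claim that $\|y\|=1$. The inequality $\|y\|\le1$ holds because $V$ is 1-Lipschitz.

Let $\Lambda\in\mathcal L$, and let $z\in\Lambda$ be nearest to $w$. Write $w-z=\theta\rho v$ with $\|v\|=1$ and $\theta\in[0,1]$. If $\|h\|=t\le\rho/2$, then convexity in $\theta$ gives

$$\operatorname{dist}(w+h,\Lambda)\le\|\theta\rho v+h\|\le\max\{\|h\|,\|\rho v+h\|\}=\|\rho v+h\|\le\rho+v^{\mathrm T}h+\frac{t^2}{2\rho}.$$

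We also have

$$\operatorname{dist}(w+h,\Lambda)\le V(w+h)=\rho+y^{\mathrm T}h+o(t).$$

Neither remainder depends on $\Lambda$. For each coordinate vector $e_l$, use the better of the two estimates at $h=te_l$ and at $h=-te_l$. This yields

$$\operatorname{dist}(w+te_l,\Lambda)+\operatorname{dist}(w-te_l,\Lambda)\le2\rho-t\,|v_l-y_l|+o(t).$$

Since $\sum_l|v_l-y_l|\ge1-\|y\|$, inequality (5) for the $2n$ points $w\pm te_l$ gives

$$\rho\le\rho-\frac{t}{2n}\,(1-\|y\|)+o(t).$$

Letting $t\to0$ proves the claim.

3\. (Passing to a half-space) Let $w$ and $y$ be as in Step 2, and let $\lambda>0$. By convexity, $V(w+\lambda y)\ge V(w)+\lambda$. On the other hand, each $\Lambda$ contains a point $z$ with $y^{\mathrm T}z\ge0$, because $0\in\operatorname{conv}\Lambda$. For this point,

$$\|w+\lambda y-z\|^2\le\lambda^2+2\lambda\|w\|+C,$$

where $C$ bounds $\|w-z\|^2$ uniformly in $\Lambda$. Thus

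$$V(w)+\lambda\le V(w+\lambda y)\le\lambda+\|w\|+\frac C{2\lambda},$$

and $\lambda\to\infty$ gives $V(w)\le\|w\|$. This inequality is trivial where $V(w)=0$, so it holds at all points of differentiability of $V$. These points are dense (Rockafellar 1970, Theorem 25.5). By continuity, $V(0)=0$. □

### 2.3 Switches

Consider a system of constraints as in (1), with a distinguished variable $u\in[0,1]$ called the *output*. For a realization $L$, let $U(L)$ be the compact set of values that $u$ takes on the solutions. Let $0<\eta<\frac12$. We call the system

- an *$\exists$-switch* of accuracy $\eta$ if every $U(L)$ meets both $[0,\eta)$ and $(1-\eta,1]$, and some $U(L)$ misses $[\eta,1-\eta]$;
- a *$\forall$-switch* of accuracy $\eta$ if every $U(L)$ is nonempty, some $U(L)$ misses $[\eta,1]$, and some $U(L)$ misses $[0,1-\eta]$.

Each condition stated with "misses" says that two compact sets are disjoint. It therefore remains true when $L$ is relaxed to $L^\varepsilon$ with $\varepsilon$ small enough.

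**Lemma 7** *A type that is not dual exact has $\exists$-switches of every accuracy.*

*Proof* By Theorem 6, some $\mathcal K^m$ has transversals $T_0,T_1$ whose average is not a transversal. We may enlarge them to rational polytopes with the same property. Consider the system

$$(u,x)\in\operatorname{conv}\big((\{0\}\times T_0)\cup(\{1\}\times T_1)\big),\qquad x\in L .$$

The first constraint says that $x\in(1-u)T_0+uT_1$. So the compact set $U=\bigcap_LU(L)$ contains $0$ and $1$, but not $\frac12$. Let $\alpha<\frac12<\beta$ be the points of $U$ nearest to $\frac12$ on either side.

We rescale this gap, as in Bodirsky et al. (2012, Lemma 3.4). Choose an affine function $\pi$ with rational coefficients such that $\pi(\alpha)\in[0,\eta)$ and $\pi(\beta)\in(1-\eta,1]$. The compact interval $\pi^{-1}([\eta,1-\eta])$ lies in $(\alpha,\beta)$, so it misses $U$. Hence it misses a finite intersection $U(L^1)\cap\dots\cap U(L^k)$.

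Take $k$ copies of the system that share only the variable $u$, and let the output be $\pi(u)$, restricted to $[0,1]$. The outputs $\pi(\alpha)$ and $\pi(\beta)$ are attainable in every realization. The realization $(L^1,\dots,L^k)$ excludes $[\eta,1-\eta]$. □

**Lemma 8** *A type that is not primal exact has $\forall$-switches of every accuracy.*

*Proof* Take a program and a rational $\tau$ with $\overline f\le\tau<f^P$. The compact sets

$$Z(L)=\{x\mid Ax\le b,\ c^{\mathrm T}x\le\tau,\ Ex\in L\}$$

are nonempty and have no common point. The intersection of a chain of transversals of this family is a transversal. By Zorn's lemma, there is an inclusion-minimal transversal $T$. It is not a single point, so some coordinate, say $x_1$, ranges on $T$ over an interval $[\alpha,\beta]$ with $\alpha<\beta$.

Put $\delta=\eta(\beta-\alpha)/2$. By minimality, neither $T\cap\{x_1\ge\alpha+\delta\}$ nor $T\cap\{x_1\le\beta-\delta\}$ is a transversal. Thus there are realizations $L^0$ and $L^1$ such that $T$ misses the compact sets

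$$Z(L^0)\cap\{x_1\ge\alpha+\delta\},\qquad Z(L^1)\cap\{x_1\le\beta-\delta\}.$$

Enlarge $T$ to a rational polytope $T'$ that still misses them, and on which $x_1$ ranges over an interval $[\alpha',\beta']\subseteq[\alpha-\delta,\beta+\delta]$. Consider the system

$$x\in T'\cap Z(L),\qquad u=\frac{x_1-\alpha'}{\beta'-\alpha'} .$$

It is solvable for every $L$. For $L^0$ it forces $u<2\delta/(\beta-\alpha)=\eta$, and for $L^1$ it forces $u>1-\eta$. □

### 2.4 Proof of Theorem 4

1\. (Membership) Fix a grid of closed cubes with rational side at most $\varepsilon$. For a member $L$, the union $G$ of the cubes meeting $L$ satisfies $L\subseteq G\subseteq L^\varepsilon$. Only finitely many sets $G$ arise; let $\mathcal G$ be their list. Put

$$Q=\{Ex\mid Ax\le b,\ c^{\mathrm T}x\le\tau\}.$$

Then $\overline f\le\tau$ iff $Q$ meets every $L\in\mathcal K^m$, and $\overline f_\varepsilon\le\tau$ iff $Q$ meets every $L^\varepsilon$. Consider four tests:

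- (a) $Q$ meets $G_1\times\dots\times G_m$ for all $G_1,\dots,G_m\in\mathcal G$;
- (b) $Q$ has a point $(z_1,\dots,z_m)$ with $z_i\in G$ for all $i$ and all $G\in\mathcal G$;
- (c) $Q$ meets $\operatorname{conv}G_1\times\dots\times\operatorname{conv}G_m$ for all $G_1,\dots,G_m\in\mathcal G$;
- (d) $Q$ has a point $(z_1,\dots,z_m)$ with $z_i\in\operatorname{conv}G$ for all $i$ and all $G\in\mathcal G$.

Once the sets $G_i$ and the required cubes are chosen, each test is a linear feasibility problem. So the tests belong to $\Pi_2^p$, NP, coNP and P, respectively. A test solves $\mathrm{UB}_\varepsilon$ if it is implied by $\overline f\le\tau$ and implies $\overline f_\varepsilon\le\tau$. Test (a) always has these properties.

If the type is primal exact, then $\overline f\le\tau$ gives $f^P\le\tau$. This implies (b), since $K\subseteq G$ for all $G\in\mathcal G$. In turn, (b) implies (a).

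Test (c) is implied by (a). If (c) holds, then $Q^\varepsilon$ meets every $\operatorname{conv}L$. For a dual exact type, $Q^\varepsilon$ then meets every $L$ by Lemma 5, and so $\overline f_\varepsilon\le\tau$.

Finally, (b) implies (d), and (d) implies (c). Hence (d) solves the problem when the type is both primal and dual exact.

2\. (NP-hardness and $\Pi_2^p$-hardness) In all reductions, $c=0$ and $\tau=0$. We use copies of fixed switches, each copy with its own variables and parameters. We take $\varepsilon$ so small that the switches keep their properties after relaxation.

Suppose that the type is neither primal nor dual exact. Let $\eta=\frac18$, and consider a sentence $\forall a\,\exists b\ \Phi(a,b)$. For each Boolean variable $j$, take an $\exists$-switch with output $u_j$. For each universal variable, take also a $\forall$-switch with output $t_j$, and require $|u_j-t_j|\le\frac58$. Give a positive literal the value $u_j$ and a negative literal the value $1-u_j$. For each clause, require the values of its literals to sum to at least $\frac12$.

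Let the sentence be true, and fix any realization. Choose attainable outputs $t_j$, and round them to a nearest Boolean vector $a$. Choose $b$ satisfying $\Phi(a,b)$, and set each $u_j$ within $\frac18$ of the corresponding truth value. All constraints hold, so $\overline f=0$.

Let the sentence be false, and choose $a$ for which no $b$ exists. Realize the switches so that they force $|t_j-a_j|<\frac18$ and $u_j\notin[\frac18,\frac78]$. Suppose that the relaxed system has a solution, and round its values $u_j$. For a universal variable we have $|u_j-a_j|<\frac34$, so $u_j$ rounds to $a_j$. Every clause has a true literal, since three false literals have total value below $\frac38$. This contradicts the choice of $a$. Hence $\overline f_\varepsilon=\infty$.

By Theorem 2, the problem is $\Pi_2^p$-hard. If the type is only known not to be dual exact, the same construction without universal variables proves NP-hardness.

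3\. (coNP-hardness) Suppose that the type is not primal exact. Take a formula as in Theorem 3, with $q\ge1$ clauses. For each variable, take a $\forall$-switch of accuracy $\gamma$ with output $t_j$. Let $\ell(t)$ be the value $t_j$ or $1-t_j$ of a literal $\ell$, and require

$$\sum_{C}\ \max_{\ell\in C}\ell(t)\le(1-\gamma)q,\tag{6}$$

where the sum runs over the clauses. With one auxiliary variable per clause, (6) becomes a linear system.

The left side of (6) is convex in $t$, and at a Boolean vector it counts the satisfied clauses. If no assignment satisfies more than $(1-\gamma)q$ clauses, then (6) holds on the whole unit cube, and $\overline f=0$. If the formula is satisfiable, some realization forces each $t_j$ to differ from a satisfying assignment by less than $\gamma$. Every term of (6) then exceeds $1-\gamma$, and $\overline f_\varepsilon=\infty$. □

### 2.5 Primal exactness and consequences

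The first two cases of Theorem 4 can be read off from a single constraint.

**Proposition 9**

1. *A type is both primal and dual exact iff $K$ is nonempty and convex and $\sigma_K=s$.*
2. *A type is primal exact but not dual exact iff $K$ is nonconvex and $K\in\mathcal K$.*

*Proof* 1. Under the stated condition, (4) is the Lagrangian dual of the convex program (2). So $f^D=f^P$, as in (3).

Conversely, dual exactness makes $K$ convex. Primal exactness implies that every transversal of $\mathcal K$ meets $K$. Otherwise we could enlarge it to a rational polytope missing $K$, and obtain a program with $\overline f=0$ and $f^P=\infty$. Applying this to the transversals $\{z\in\boldsymbol z\mid y^{\mathrm T}z\ge s(y)\}$ gives $K\ne\emptyset$ and $\sigma_K\ge s$. The reverse inequality is trivial.

2\. If $K\in\mathcal K$, then (2) is a realization, so the type is primal exact. By Lemma 5 and part 1, it is then dual exact iff $K$ is convex. It remains to show that a type that is not dual exact and has $K\notin\mathcal K$ is not primal exact.

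This is clear if $K=\emptyset$, so let $K\ne\emptyset$. In this proof, measure distances in the maximum norm. Every member contains $K$ properly. As $\mathcal K$ is compact, there is a rational $\delta>0$ such that every member meets the set $S$ of points of $\boldsymbol z$ at distance at least $4\delta$ from $K$. Cover $S$ by cubes of radius $\delta$ with rational centers $w_1,\dots,w_k$, each center at distance at least $3\delta$ from $K$. Let $R>0$ be a rational bound on $\|z-w_j\|_\infty$ for all $z\in\boldsymbol z$ and all $j$.

By Lemma 7, there are $\exists$-switches with outputs $u_1,\dots,u_k$ and accuracy $\eta<\min\{1/(2k),\delta/(2R)\}$. Add the constraints

$$z\in L,\qquad\sum_ju_j\ge\tfrac12,\qquad\|z-w_j\|_\infty\le\delta+2R(1-u_j),\quad j=1,\dots,k .$$

Every realization is feasible. Indeed, take $z\in L\cap S$, set $u_j>1-\eta$ for a cube $j$ containing $z$, and set the other outputs below $\eta$.

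A solution common to all realizations would have $z\in K$ and $u_j\notin[\eta,1-\eta]$ for all $j$. Since $k\eta<\frac12$, some $u_j$ would exceed $1-\eta$. Then $\|z-w_j\|_\infty<2\delta$, which is impossible. With zero objective we get $\overline f=0$ and $f^P=\infty$. □

The condition in part 1 holds for a product of types iff it holds for each factor. For infinite collections of types, the following form of Theorem 4 remains valid.

**Corollary 10** *For any set of constraint types, at least one of the following holds: $\overline f=f^P$ for all programs over the set; $\overline f=f^D$ for all programs over the set; or $\mathrm{UB}_\varepsilon$ is $\Pi_2^p$-complete for some finite subset and some $\varepsilon>0$.*

*Proof* If both equalities fail, apply Theorem 4 to the finitely many types used in the two counterexamples. □

The lower bound is much simpler. Its classification is a version, for compact sets and with a tolerance, of the dichotomy of Bodirsky et al. (2012).

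**Corollary 11** *Let $M=\bigcup_{p\in\boldsymbol p}K_p$. For sufficiently small fixed $\varepsilon>0$, the analogue of $\mathrm{UB}_\varepsilon$ for $\underline f$ is polynomial if $M$ is convex, and NP-complete otherwise.*

*Proof* The set $M$ is compact, and $\underline f$ is the value of (1) with each $K_{p_i}$ replaced by $M$ (Hladík 2011, Theorem 4). Apply Theorem 4 and Proposition 9 to the type whose only member is $M$. □

In the remaining sections, complexity statements refer to sufficiently small fixed $\varepsilon$. An epigraph variable always ranges over an interval containing all values of the function it bounds.

## 3 Quadratic programming

### 3.1 Convex case

The usual minimax argument gives a supply of polynomial types.

**Proposition 12** *If $F$ is scalar, quasiconvex in $z$ and quasiconcave in $p$, then the type is both primal and dual exact.*

*Proof* The set $K$ is convex. The set $T=\{z\in\boldsymbol z\mid y^{\mathrm T}z\ge s(y)\}$ meets every $K_p$, so $\sup_p\min_{z\in T}F(z,p)\le0$. By Theorem 1, $T$ meets $K$. Hence $\sigma_K=s$, and Proposition 9 applies. □

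This covers interval linear inequalities. It also covers the constraints $z^{\mathrm T}Cz+a^{\mathrm T}z\le t$ with $C\in\boldsymbol C$ and $a\in\boldsymbol a$, provided that every $C\in\boldsymbol C$ is positive semidefinite. In contrast, the equation $z=h$ with $h\in[0,1]$ has convex members and $K=\emptyset$, so it is coNP-complete. This is the known difference between the two forms of convex quadratic programs in Hladík (2011). The next result locates the boundary for interval right-hand sides.

**Proposition 13** *Let $S$ be a nonempty compact convex set. The type with members $S+h$, $h\in\boldsymbol h$, is polynomial if $S=S'-\boldsymbol h$ for some compact convex set $S'$. Otherwise it is coNP-complete.*

*Proof* The members are convex, so the type is dual exact, and $K=\{z\mid y^{\mathrm T}z\le s(y)\ \text{for all}\ y\}$. Moreover, $s=\sigma_S-\sigma_{-\boldsymbol h}$. If $\sigma_K=s$, then $S=K-\boldsymbol h$. Conversely, if $S=S'-\boldsymbol h$, then $s=\sigma_{S'}$ and $K=S'$. □

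For instance, the constraint $\|z-h\|^2\le1$ in dimension one is polynomial as long as $\boldsymbol h$ has length at most 2. In higher dimensions it is coNP-complete whenever $\boldsymbol h$ is not a point, since the boundary of a ball contains no segment.

### 3.2 General case

**Proposition 14** *Consider the type $qz_1z_2\le t$ with $q\in\boldsymbol q$. If $z\in[0,1]^2$ and $\overline q\ne0$, it is NP-complete. If $z\in[-1,1]^2$ and $\underline q<\overline q$, it is $\Pi_2^p$-complete.*

*Proof* The sets $K_q$ depend continuously on $q$, so they are the only members. In the first case $K=K_{\overline q}$, and this set is nonconvex. In the second case $K$ is the epigraph of $\max\{\underline qz_1z_2,\overline qz_1z_2\}$. It is nonconvex, because one of $\underline q,\overline q$ is nonzero. It is not a member, because $z_1z_2$ takes both signs. Now use Lemma 5, Proposition 9 and Theorem 4. □

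*Example 15* Consider the quadratic equation

$$(z-h)(z-h-1)=0,\qquad h\in[0,\delta],$$

with members $\{h,h+1\}$. For $\delta=0$ the type is NP-complete. For $\delta>0$ we have $K=\emptyset$, so it is not primal exact.

Let $0<\delta<2$. The segment between $1$ and $\delta$ meets every interval $[h,h+1]$, but it misses the member with $h=\delta/2$. So the type is not dual exact, and it is $\Pi_2^p$-complete.

The case $\delta=1$ contains the linear discrepancy problem, for which Manurangsi (2021) proved hardness by an explicit gadget. In this case the transversals of $\mathcal K$ are the intervals $[\alpha,\beta]$ with $\alpha\le1\le\beta$ and $\beta-\alpha\ge1$. They are closed under averaging, so the powers in Theorem 6 cannot be omitted.

Let $\delta\ge2$, and let a compact convex set $Q$ meet every product of intervals $[h_i,h_i+1]$. Given $z\in[1,\delta]^m$ and $y\in\mathbb R^m$, put $h_i=\delta$ if $y_i>0$ and $h_i=0$ otherwise. A point $x\in Q$ in the corresponding product satisfies $y^{\mathrm T}x\ge y^{\mathrm T}z$. By separation, $Q\supseteq[1,\delta]^m$. Since $[1,\delta]$ meets every member, $Q$ is a transversal. So the type is dual exact and coNP-complete, although none of its members is convex. Widening the interval has made the dual problem (4) exact.

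## 4 Programs with interval exponents

### 4.1 Posynomial geometric programming

Consider a posynomial program with interval coefficients $c_i>0$ and interval exponents $a_{ij}$, and suppose that the variables $z_j=\log x_j$ are bounded. Replace the $i$th monomial by a variable $t_i$ subject to

$$\log c_i+\sum_ja_{ij}z_j\le w_i,\qquad e^{w_i}\le t_i .$$

The objective and the original constraints are linear in $t$. Both new kinds of constraints satisfy Proposition 12. Hence $f^D=\overline f=f^P$, with no interior point assumption. See Hladík (2024) for related results on strong solvability.

For the lower bound, take the type $az\le w$ with $z\in[-1,1]$ and $\underline a<\overline a$. Its set $M$ is the epigraph of $\min\{\underline az,\overline az\}$, which is nonconvex. By Corollary 11, the lower bound is NP-complete. This accounts for the asymmetry between the two bounds observed by Hladík (2011).

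### 4.2 Power laws with linear constraints

The situation changes if linear constraints are imposed on the original variables, as in models with economies of scale (Wu et al. 2006).

**Proposition 16** *Let $0<\underline z<1<\overline z$ and $\underline a<\overline a$. The type $z^a\le t$, with $z\in\boldsymbol z$ and $a\in\boldsymbol a$, is polynomial if $\boldsymbol a\cap(0,1)=\emptyset$, and $\Pi_2^p$-complete otherwise.*

*Proof* In the first case $z^a-t$ is convex in $(z,t)$ and monotone in $a$. So Proposition 12 applies.

Now let $b\in\boldsymbol a\cap(0,1)$. The sets $K_a$ depend continuously on $a$, so they are the only members. The set $T_0=\{(1,1)\}$ is a transversal. So is the segment $T_1$ joining $(\underline z,\underline z^{\,b})$ and $(\overline z,\overline z^{\,b})$, since its first endpoint lies in $K_a$ for $a\ge b$ and its second for $a\le b$. By strict concavity, $\frac12(T_0+T_1)$ lies strictly below the graph of $z^b$, and hence misses $K_b$. By Theorem 6, the type is not dual exact.

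An equality $K=K_a$ would require $a=\underline a$ at $z=\underline z$, and $a=\overline a$ at $z=\overline z$. So $K\notin\mathcal K$, and the type is not primal exact by Proposition 9. □

For $\boldsymbol a=[0,1]$, both endpoint realizations of the constraint are linear, and the robust counterpart is a linear program. The upper bound is nevertheless $\Pi_2^p$-complete.
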